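# The Price of Flat Minima: An Exact Speed Limit for Every Stochastic Optimizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Gradient Descent (SGD) stays in flat valleys for a long time, but it also leaves flat saddle points slowly. Adaptive Inertia (Xie et al., 2022) was designed to keep the first property and remove the second. We determine how far this is possible under Gaussian gradient noise, for optimizers with arbitrary memory, adaptivity and randomization. At a saddle point met at rest, it is impossible: an optimizer that is as stable as SGD in the mirror-image valley is no faster than SGD, even in the leading constant. On general smooth landscapes in any dimension, we find the exact minimal time needed to reach a target while keeping SGD's barrier-crossing exponent. It is the duration of the fastest path whose accumulated friction never exceeds the loss released so far. Thus the only available acceleration is to store energy during a descent and spend it later. Finally, we give a parameter-wise inertia rule that keeps SGD's exponent and crosses one-dimensional plateaus within a logarithmic factor of the limit.

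## 1. Introduction

Two time scales govern SGD near critical points. Let $\eta$ be the learning rate and $B$ the batch size, and let the noise covariance be proportional to the Hessian. Up to a logarithm, SGD needs $1/(\eta h)$ steps to leave a saddle point of curvature $-h$ (Kifer, 1981; Hu et al., 2019). It needs about $\exp(2B\Delta L/(\eta h))$ steps to leave a valley of curvature $h$ and depth $\Delta L$ (Xie et al., 2021). The second scale is a standard explanation of why SGD selects flat minima. The first is a standard reason to prefer Adam.

Xie et al. (2022) argued that adaptive learning rates shorten both scales, whereas momentum can shorten the first alone. They proposed Adai, which adapts the inertia of each parameter, to obtain both advantages. Behind their proposal lies a question about all algorithms: *how fast can an optimizer be if it must hold on to minima as firmly as SGD does?*

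Existing results do not answer it. Escape analyses treat one algorithm at a time (Staib et al., 2019; Wang et al., 2020; Zhou et al., 2020; Azizian et al., 2024). Speed limits for learning start from a given Langevin-type dynamics (Seroussi et al., 2023; Okanohara, 2026; Kobayashi and Dechant, 2026). Oracle lower bounds (Arjevani et al., 2023) and the stability–convergence trade-off of Chen et al. (2018) cover broad classes of algorithms, but they concern worst-case rates and not barrier crossing.

We make three contributions, summarized in Table 1. **1)** We prove that saddle-point escaping and flat minima selection cannot be disentangled at a saddle point met at rest. This applies to Adai and to every other optimizer. **2)** Our main result gives the exact optimal travel time on every smooth landscape, among all optimizers with SGD's barrier-crossing exponent. It is a converse fluctuation–dissipation theorem: fluctuating as little as SGD forces an optimizer to pay SGD's friction. **3)** The main result shows where inertia does help, and we give an explicit adaptive inertia method that exploits this.

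**Table 1.** Number of steps, to leading order as $\eta\to0$. The last two rows assume isotropic noise.

| Task | SGD | Best optimizer as stable as SGD |
|---|---|---|
| Leave a saddle point of curvature $-h$ from rest | $\log(1/\eta)/(2\eta h)$ | The same |
| Cross a convex slope ending in a plateau (length $\ell$, loss drop $F$) | Not within $O(1/\eta)$ | $\ell^2/(\eta F)$ |
| Reach a closed set $Z$ | Follows gradient flow | $T^\star(Z)/\eta$, defined in (5) |

Section 2 fixes the model. Section 3 treats saddle points, and Section 4 treats general landscapes. Section 5 presents the inertia method, and Section 6 concludes. All proofs are in Appendix A.

## 2. Optimizers and the Arrhenius Law

In this section, we define the class of optimizers and the stability that we ask of them.

### 2.1. Prerequisites

An *optimizer* produces iterates $\theta_k\in\mathbb R^n$. At step $k$ it observes
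$$g_k=\nabla L(\theta_k)+\xi_k,\qquad \xi_k\sim\mathcal N(0,C(\theta_k))\ \text{ given the past},\tag{1}$$
where $C$ is positive definite. It then updates its memory and chooses $\theta_{k+1}$ by an arbitrary measurable, possibly randomized, rule. The rule may be tuned to a particular loss, but it stays the same when run on another loss.

We write $\mathcal F_k$ for the history just before $g_k$ is drawn, $\mathbb P_L$ for the law of the run, and $\|u\|_A^2=u^\top Au$.

Our lower bounds start from the following standard Rényi change-of-measure inequality.

**Lemma 1.** *Run one optimizer on two losses $L,\tilde L$ with the same $C$, and put*
$$X_k=\frac12\sum_{j<k}\|\nabla L(\theta_j)-\nabla\tilde L(\theta_j)\|^2_{C(\theta_j)^{-1}} .$$
*Let $\nu$ be a bounded stopping time, and let $A\in\mathcal F_\nu$ be an event on which $X_\nu\le x$. Then*
$$\sqrt{-\log\mathbb P_{\tilde L}(A)}\le\sqrt{-\log\mathbb P_L(A)}+\sqrt x .$$

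Arguments of this type underlie the delay bound in quickest change detection (Lorden, 1971) and the fragility of optimized bandit algorithms (Fan and Glynn, 2021). Here, leaving a valley plays the role of a false alarm, and leaving a saddle point plays the role of a detection.

### 2.2. Arrhenius Stability

A *landscape* is a $C^\infty$ loss with bounded gradient and Hessian. Write $C(\theta)=\sigma^2G(\theta)$, where $G$ is continuous and its eigenvalues lie in a compact subset of $(0,\infty)$. Fix a starting point $\theta_0$.

**Definition 1 (Arrhenius Stability).** A family of optimizers indexed by $\eta>0$ is *stable* if, for every landscape $L$ and all $T,\Delta>0$,
$$\limsup_{\eta\to0}\ \eta\log\mathbb P_L\Big(\max_{k\le T/\eta}L(\theta_k)\ge L(\theta_0)+\Delta\Big)\le-\frac{2\Delta}{\sigma^2}.\tag{2}$$

The optimizers need not use $\eta$ as a learning rate. It only names the level of stability. For $G=I$, the exponent $2\Delta/(\eta\sigma^2)$ is the Kramers exponent of SGD (Freidlin and Wentzell, 2012). With $\sigma^2=h/B$, it is the exponent $2B\Delta/(\eta h)$ on which flat minima selection rests.

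**Proposition 1 (SGD Is Stable).** *The reference method $\theta_{k+1}=\theta_k-\eta\,G(\theta_k)^{-1}g_k$, which is SGD when $G=I$, is stable.*

## 3. Analysis of Saddle Points

In this section, we work in the local model of Xie et al. (2022). The bounds are non-asymptotic and involve only two losses.

**The mirror valley.** Let $H$ be symmetric and invertible, with smallest eigenvalue $-h<0$. Let $\Pi$ project onto its negative eigenspace, and let $[H]^+$ be $H$ with each eigenvalue replaced by its absolute value. Consider the saddle and the valley
$$L_-(\theta)=\tfrac12\theta^\top H\theta,\qquad L_+(\theta)=\tfrac12\theta^\top[H]^+\theta .$$
In that model, both have noise covariance $C=[H]^+/B$. Denote the two laws by $\mathbb P_\mp$. The initial position and memory may be random, with the same law in both.

Let $\tau_r=\min\{k:\|\Pi\theta_k\|\ge r\}$ and $\Delta L=hr^2/2$. When $H$ has one negative eigenvalue, $\Delta L$ is the barrier height at radius $r$.

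**Theorem 1 (Escaping Saddle Points Means Escaping Minima).** *For every optimizer and every integer $N\ge1$, the following hold.*

*(a) For every $r>0$,*
$$\sqrt{-\log\mathbb P_+(\tau_r\le N)}\le\sqrt{-\log\mathbb P_-(\tau_r\le N)}+2\sqrt{BN\Delta L}.$$

*(b) Let $\eta>0$, $0<\delta<1/3$, $0<r_0<r$ and $\Lambda=\log(r/r_0)$. Suppose that*
$$\mathbb P_+(\tau_\rho\le N)\le\exp\big(-(1-\delta)B\rho^2/\eta\big)\quad\text{for all }\rho\in[r_0,r].\tag{3}$$
*If $N\le(1-3\delta)\dfrac{1+2\Lambda}{2\eta h}$, then*
$$\mathbb P_-(\tau_r\le N)\le(2+\Lambda/\delta)\exp\big(-\delta^2Br_0^2/(4\eta)\big).$$

**Corollary 1 (Mean Escape Time).** *Suppose that, from every history, the optimizer reaches $\|\Pi\theta\|\ge r$ on the saddle within $N$ further steps with probability at least $1/2$. Then $\mathbb E_+\tau_r\le4N\exp(8BN\Delta L)$.*

Hence a mean escape time of $\exp(2B\Delta L/(\eta h))$ forces $N\gtrsim1/(\eta h)$ when that exponent is large. Some uniformity over histories is needed in the corollary. An optimizer that freezes forever with probability $1/4$ has infinite mean escape time, and it may otherwise be arbitrarily fast.

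**SGD attains the bound.** Start at $0$, fix $H,B,r,\delta$, and let $\eta\to0$ with $r_0^2=\eta\log^2(1/\eta)$ and $N\le\eta^{-2}$.

In the valley, SGD makes $\Pi\theta_k$ a centered Gaussian vector with covariance at most $\eta I/(B(2-\eta h))$. A union bound gives (3) for small $\eta$.

On the saddle, its most unstable coordinate is centered Gaussian with variance $\eta((1+\eta h)^{2k}-1)/(B(2+\eta h))$. So it escapes within $(1+o(1))\log(1/\eta)/(2\eta h)$ steps with probability tending to one. Since $2\Lambda\sim\log(1/\eta)$ and $\delta$ is arbitrary, this matches part (b).

**Consequences for Adam and Adai.** Along the escape direction, the adaptive learning rate of the idealized Adam in Xie et al. (2022) replaces $\eta$ by $\eta\sqrt{B/h}$. This is a move along the same trade-off curve. Adai cannot beat the curve either: if it is faster than SGD at this saddle point, it is less stable in the mirror valley. Proposition 3 of that paper computes a displacement produced by an equilibrium initial velocity. By Theorem 1, this drift cannot yield a Hessian-independent escape time together with SGD's exponent.

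**Richer oracles.** The trade-off can persist when the optimizer sees the samples themselves. Take the per-sample loss $\frac12\|y-a(\cos\omega\theta,\sin\omega\theta)\|^2$ with $y\sim\mathcal N((\pm a,0),I)$. The mean losses are $\mp a^2\cos\omega\theta$ plus a constant. At $0$ their curvatures are $\pm h$ with $h=a^2\omega^2$, the minibatch gradient variance is $h/B$, and the barrier is $\Delta L=2a^2$.

The proof of Lemma 1 applies to the Gaussian samples, with $X_N=BN\Delta L$. Thus part (a) holds in this model for any exit event, with $\sqrt{BN\Delta L}$ as its last term, even for second-order methods.

## 4. Analysis of General Landscapes

In this section, we allow the optimizer to descend before it meets a flat region.

**The energy budget.** Fix a landscape $L$. Call an absolutely continuous path $\gamma:[0,T]\to\mathbb R^n$ with $\gamma(0)=\theta_0$ *admissible* if
$$\int_0^t\|\dot\gamma(s)\|^2_{G(\gamma(s))}\,ds\le L(\theta_0)-L(\gamma(t))\qquad\text{for all }t\le T.\tag{4}$$
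For a closed set $Z\not\ni\theta_0$, let $\tau_Z=\min\{k:\theta_k\in Z\}$ and
$$T^\star(Z)=\inf\{T:\text{some admissible path has }\gamma(T)\in Z\},\tag{5}$$
with $\inf\emptyset=\infty$.

**Theorem 2 (The Exact Speed Limit).** *For every dimension, landscape $L$, noise field $G$ and closed set $Z\not\ni\theta_0$, the following hold.*

*(a) Every stable family satisfies, for each $T<T^\star(Z)$,*
$$\limsup_{\eta\to0}\ \eta\log\mathbb P_L(\tau_Z\le T/\eta)<0 .$$

*(b) For each $T>T^\star(Z)$, some stable family satisfies $\mathbb P_L(\tau_Z\le T/\eta)\to1$.*

Part (a) assumes no update formula, scaling limit or Markov property. The optimizer may jump, revisit old points, explore several routes, and be designed specifically for $L$. None of this beats a single path obeying (4).

**The role of inertia.** The gradient flow $\dot\gamma=-G^{-1}\nabla L$ satisfies (4) with equality. For a heavy ball started at rest, the slack in (4) is its kinetic energy. In general, the slack is stored energy, which can be spent later at any speed and in any direction. So $T^\star$ is the travel time of the best steerable particle with adjustable mass and the friction of the reference method.

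**Idea of the proof.** We apply stability to the perturbed landscapes $L+U$. This shows that the occupation measure of the run, viewed as an electrical conductor, has small effective resistance: from $\theta_0$ to any visited point $x$, it is at most $L(\theta_0)-L(x)$. We then send a unit current through the conductor and show that one of its flow lines is admissible.

The conclusion resembles the converse passivity theorems of Khong and van der Schaft (2018), which infer passivity of a deterministic input–output map from stability against a class of feedback systems. Our hypothesis instead concerns rare events on static landscapes. The conductor viewpoint is familiar from mass optimization (Bouchitté and Buttazzo, 2001). The energy meter used for part (b) adapts the passivity observer of Hannaford and Ryu (2002).

**A closed formula.** The Cauchy–Schwarz inequality shows that, for $G=I$,
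$$T^\star(Z)\ge\inf\Big\{\frac{\|z-\theta_0\|^2}{L(\theta_0)-L(z)}:z\in Z,\ L(z)<L(\theta_0)\Big\}.\tag{6}$$
In one dimension, $T^\star$ is given by a convex minorant, as in energy-harvesting schedules (Yang and Ulukus, 2012).

**Proposition 2 (The Speed Limit on a Line).** *Let $n=1$, $G=1$, $\theta_0=0$ and $F=L(0)-L$. Suppose that $F'(0)>0$ and $F>0$ on $(0,\ell]$. If $\hat F$ is the greatest convex minorant of $F$ on $[0,\ell]$, then*
$$T^\star([\ell,\infty))=\int_0^\ell\frac{dx}{\hat F'(x)} .$$

If $L$ is concave along the route, as when leaving a saddle point, this is the time of gradient flow. SGD is then optimal. If $L$ is convex, the formula gives $\ell^2/F(\ell)$, however flat the final stretch is. In this second regime, the Hessian-independent passage sought by Xie et al. (2022) is possible.

## 5. Stable Adaptive Inertia

The optimizer in Theorem 2(b) is tuned to the landscape. In this section, we give one that needs only a length $\ell$ and two clipping levels $0<m_-\le m_+$.

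**Algorithm 1.** Start from $m_0=0$, put $a(u)=\mathrm{Clip}(|u|,m_-,m_+)/\ell$, and update element-wise:
$$\theta_{k+1}=\theta_k-\eta m_k,\qquad \beta_k=1-\eta\,a(m_k),\qquad m_{k+1}=\beta_km_k+(1-\beta_k)g_k .$$

Between the clipping levels, $1-\beta_k$ is the step length divided by $\ell$. Gradients are therefore averaged over a distance, and not over a fixed number of steps.

Unlike Adai, the rule ties each inertia to its own momentum coordinate, so changing the inertia creates no energy. After a change of variables, its continuous-time dynamics belongs to the Hamiltonian descent family of Maddison et al. (2018). Karoni et al. (2026) adapt the friction of each parameter, whereas here the friction is fixed.

**Theorem 3 (Adaptive Inertia Crosses Plateaus).** *Let $G=I$.*

*(a) Algorithm 1 is stable in every dimension and at every noise level $\sigma$.*

*(b) Let $n=1$ and $\theta_0=0$. Suppose that the slope $p=-L'$ satisfies $0\le p\le m_+$ on $[0,\ell]$, and $p\ge p_0\ge4m_-$ on $[0,\ell/2]$. With probability tending to one as $\eta\to0$, Algorithm 1 reaches $[\ell,\infty)$ within*
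$$\frac{2\ell}{\eta p_0}\Big(4+\log\frac{p_0}{m_-}\Big)\ \text{ steps}.$$

The second half of the route may contain a degenerate saddle point or an exact plateau. By (6), $T^\star\ge\ell/\max_{[0,\ell]}p$. So Algorithm 1 is optimal up to a logarithmic factor when $\max_{[0,\ell]}p=O(p_0)$.

**Adaptive versus constant inertia.** Take the slope $b\psi(x)$ with unknown $b\in[b_1,b_2]$. Here $\psi$ is smooth and nonincreasing, equal to $1$ up to $\ell/2$ and to $0$ from $3\ell/4$ on.

In the limit $\eta\to0$, a heavy ball of mass $M$ obeys $M\ddot x+\dot x=b\psi(x)$. Its speed is at most $b$, so it coasts at most $Mb$ on the plateau. Arriving for $b=b_1$ therefore requires $M\ge\ell/(4b_1)$. The energy bound $M\dot x^2/2\le b\ell$ then makes its time for $b=b_2$ at least $(\ell/b_2)\sqrt{b_2/(8b_1)}$.

With $m_-=b_1/4$ and $m_+=b_2$, Algorithm 1 takes time $O\big((\ell/b)(1+\log(b_2/b_1))\big)$ for every $b$. Adapting the inertia thus replaces a polynomial loss by a logarithmic one.

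## 6. Conclusion

We have determined what SGD's stability costs in time, over all optimizers in model (1). From rest at a saddle point, SGD is already optimal. After a descent, an optimizer can do better by exactly the amount that stored energy allows.

Our results assume Gaussian noise and, except in the sample-level example, one fresh gradient per step. Theorem 2 is asymptotic in $\eta$. Under anisotropic noise, its benchmark is the preconditioned reference method, while Theorem 1 treats plain SGD. The speed guarantee for Algorithm 1 is one-dimensional.

## A. Proofs

Constants $c,c'$ may change from line to line and never depend on $\eta$.

### A.1. Proof of Lemma 1

Let $D_k=d\mathbb P_L/d\mathbb P_{\tilde L}$ on $\mathcal F_k$. The optimizer's own rule cancels from this ratio. Under $\mathbb P_{\tilde L}$ we therefore have $\log D_k=M_k-X_k$, where $M_{k+1}-M_k$ is conditionally $\mathcal N(0,2(X_{k+1}-X_k))$. Hence $D_k^\alpha e^{-\alpha(\alpha-1)X_k}$ is a martingale of mean one for every $\alpha$.

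Put $V=-\log\mathbb P_{\tilde L}(A)$. For $\alpha>1$, optional stopping and Hölder's inequality give
$$\mathbb P_L(A)\le\big(\mathbb E_{\tilde L}[D_\nu^\alpha\mathbf 1_A]\big)^{1/\alpha}e^{-(1-1/\alpha)V}\le e^{(\alpha-1)x-(1-1/\alpha)V}.$$
If $0<x<V<\infty$, the choice $\alpha=\sqrt{V/x}$ gives $\mathbb P_L(A)\le e^{-(\sqrt V-\sqrt x)^2}$. The remaining cases are trivial or follow by taking limits. ∎

### A.2. Proof of Proposition 1

The following lemma supplies all our stability proofs.

**Lemma 2.** *Let $Y_k$ and $u_k$ be $\mathcal F_k$-measurable, and suppose that*
$$Y_{k+1}-Y_k\le\eta\,u_k\cdot\xi_k-\eta\|u_k\|^2_{G(\theta_k)}+c\eta^2\big(1+\|u_k\|^2+\|\xi_k\|^2\big).\tag{7}$$
*Then $\limsup_{\eta\to0}\eta\log\mathbb P(\max_{k\le T/\eta}Y_k-Y_0\ge\Delta)\le-2\Delta/\sigma^2$ for all $T,\Delta>0$.*

*Proof.* Fix $\kappa\in(0,1)$. Put $\lambda=2(1-\kappa)/(\eta\sigma^2)$ and $\alpha=(1-\kappa/2)/(1-\kappa)>1$. Apply Hölder's inequality with exponent $\alpha$ on the linear term, and note that $\lambda\eta^2=O(\eta)$. For small $\eta$, this gives
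$$\mathbb E\big[e^{\lambda\eta u_k\cdot\xi_k+\lambda c\eta^2\|\xi_k\|^2}\mid\mathcal F_k\big]\le\exp\big(\lambda\eta(1-\kappa/2)\|u_k\|^2_{G(\theta_k)}+c'\eta\big).$$
Also $c\eta\|u_k\|^2\le(\kappa/2)\|u_k\|_{G(\theta_k)}^2$ for small $\eta$. So, after enlarging $c'$, the process $\exp(\lambda(Y_k-Y_0)-c'\eta k)$ is a nonnegative supermartingale. The maximal inequality bounds the probability by $e^{c'T-\lambda\Delta}$. Let $\eta\to0$ and then $\kappa\to0$. ∎

For the reference method, Taylor's formula gives (7) with $Y_k=L(\theta_k)$ and $u_k=-G(\theta_k)^{-1}\nabla L(\theta_k)$. This proves Proposition 1. ∎

### A.3. Proof of Theorem 1 and Corollary 1

Apply Lemma 1 with $L=L_-$ and $\tilde L=L_+$. The gradients differ by $2[H]^+\Pi\theta$, so
$$X_{k+1}-X_k=2B\,\theta_k^\top\Pi[H]^+\Pi\theta_k\le2Bh\rho^2\qquad\text{whenever }k<\tau_\rho.\tag{8}$$

**Part (a).** Take $\nu=\tau_r\wedge N$ and $A=\{\tau_r\le N\}$. By (8), $X_\nu\le2Bhr^2N=4BN\Delta L$.

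**Part (b).** Let $J=\lceil\Lambda/\delta\rceil$. For $0\le i\le J$, put $\rho_i=r_0e^{i\Lambda/J}$, $\nu_i=\tau_{\rho_i}$ and
$$A_i=\{\nu_i\le N,\ X_{\nu_i}\le(1-2\delta)B\rho_i^2/\eta\}.$$
Since $\sqrt{1-\delta}-\sqrt{1-2\delta}\ge\delta/2$, Lemma 1 and (3) give $\mathbb P_-(A_i)\le\exp(-\delta^2Br_0^2/(4\eta))$. As $J+1\le2+\Lambda/\delta$, it remains to show that $\{\tau_r\le N\}\subset\bigcup_iA_i$.

Suppose that $\tau_r\le N$ and that no $A_i$ occurs. Then $y_i:=X_{\nu_i}>(1-2\delta)B\rho_i^2/\eta$ for every $i$. With $\nu_{-1}=y_{-1}=0$, inequality (8) gives $\nu_i-\nu_{i-1}\ge(y_i-y_{i-1})/(2Bh\rho_i^2)$. Summation by parts yields
$$\tau_r\ge\frac1{2Bh}\Big[\frac{y_J}{\rho_J^2}+\sum_{i<J}y_i\big(\rho_i^{-2}-\rho_{i+1}^{-2}\big)\Big]>\frac{1-2\delta}{2\eta h}\Big[1+J\big(1-e^{-2\Lambda/J}\big)\Big].$$
Since $\Lambda/J\le\delta$, we have $J(1-e^{-2\Lambda/J})\ge2\Lambda(1-\delta)$. Thus $\tau_r>(1-3\delta)(1+2\Lambda)/(2\eta h)\ge N$, a contradiction.

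**The corollary.** Apply part (a) to the continuation from any history. The valley is left within $N$ further steps with probability at least
$$\exp\big(-(\sqrt{\log2}+2\sqrt{BN\Delta L})^2\big)\ge\tfrac14e^{-8BN\Delta L}.$$
Comparison with a geometric random variable finishes the proof. ∎

### A.4. Proof of Theorem 2(a)

Write $F(x)=L(\theta_0)-L(x)$. We first prove one probabilistic lemma and one geometric lemma.

For a smooth $U$ with bounded gradient and Hessian, put
$$Q_k=\frac\eta4\sum_{j<k}\|\nabla U(\theta_j)\|^2_{G(\theta_j)^{-1}},\qquad\Phi_k(U)=U(\theta_k)-U(\theta_0)-Q_k-F(\theta_k).$$

**Lemma 3.** *For a stable family and all such $U$ and $T,\delta>0$,*
$$\limsup_{\eta\to0}\ \eta\log\mathbb P_L\Big(\max_{k\le T/\eta}\Phi_k(U)\ge\delta\Big)<0 .$$

*Proof.* The function $\tilde L=L+U$ is a landscape, and in Lemma 1 we have $X_k=2Q_k/(\eta\sigma^2)$. Let $\nu$ be the first $k$ with $\Phi_k(U)\ge\delta$, and define
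$$A_i=\{\nu\le T/\eta,\ i\delta/2\le Q_\nu<(i+1)\delta/2\},\qquad i\ge0.$$
For $k\le T/\eta$, the quantity $Q_k$ is bounded independently of $\eta$. So a fixed finite number of the $A_i$ cover the event in question.

On $A_i$ we have
$$\tilde L(\theta_\nu)-\tilde L(\theta_0)=\Phi_\nu(U)+Q_\nu\ge(i+2)\delta/2 .$$
Stability on $\tilde L$ gives $\liminf(-\eta\log\mathbb P_{\tilde L}(A_i))\ge(i+2)\delta/\sigma^2$. Also $X_\nu\le(i+1)\delta/(\eta\sigma^2)$ on $A_i$. Lemma 1 now gives
$$\liminf_{\eta\to0}\big(-\eta\log\mathbb P_L(A_i)\big)\ge\frac\delta{\sigma^2}\big(\sqrt{i+2}-\sqrt{i+1}\big)^2>0.\qquad∎$$

We use the following form of Smirnov's decomposition theorem (Smirnov, 1993; Santambrogio, 2015, Section 4.2).

> Let $J$ be a finite $\mathbb R^n$-valued measure on a closed ball, with $\int\nabla U\cdot dJ=U(z)-U(x)$ for all smooth $U$. There is a probability measure $\pi$ on rectifiable curves from $x$ to $z$ with the following property. Define $J_\pi$ and $i_\pi$ by
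> $$\int\varphi\cdot dJ_\pi=\iint\varphi(\gamma)\cdot\gamma'\,ds\,d\pi,\qquad\int\phi\,di_\pi=\iint\phi(\gamma)\,\|\gamma'\|\,ds\,d\pi .$$
> Then, in total variation norm, $\|J-J_\pi\|+\|J_\pi\|=\|J-J_\pi\|+\|i_\pi\|=\|J\|$.

As measures, $|J|\le|J-J_\pi|+|J_\pi|\le|J-J_\pi|+i_\pi$. The total masses agree, so both inequalities are equalities. Therefore $i_\pi\le|J|$ and $J_\pi=\frac{dJ}{d|J|}\,i_\pi$. It follows that $\pi$-almost every curve has unit tangent $dJ/d|J|$ at almost every point in arc length.

**Lemma 4.** *Let $S$ be a compact set containing $\theta_0$ and a point $z\ne\theta_0$. Let $\mu$ be a finite measure on $S$, and put $\mathcal E(U)=\int\|\nabla U\|^2_{G^{-1}}d\mu$. Suppose that $F\ge0$ on $S$ and*
$$(U(x)-U(\theta_0))^2\le F(x)\,\mathcal E(U)\qquad\text{for all }x\in S\text{ and all smooth }U.\tag{9}$$
*Then some admissible path reaches $z$ in time at most $\mu(S)$.*

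*Proof.* **Step 1: the unit current.** Consider the Hilbert space of vector fields with squared norm $\int\|q\|^2_{G^{-1}}d\mu$. By (9), the map $\nabla U\mapsto U(z)-U(\theta_0)$ is well defined and bounded on the smooth gradients. The Riesz theorem gives a field $q$ in their closure such that $v=G^{-1}q$ satisfies
$$\int\nabla U\cdot v\,d\mu=U(z)-U(\theta_0)\qquad\text{for all smooth }U.\tag{10}$$
Fix a finite Borel version of $v$. Choose smooth $U_j$ with $U_j(\theta_0)=0$ and $\nabla U_j\to q$. Applying (9) to $U_j-U_{j'}$ shows that $U_j$ converges uniformly on $S$ to a continuous function $W$.

**Step 2: $W\le F$ on $S$.** Let $x\in S$ and $w=W(x)$. We may assume $w>0$. For $\epsilon>0$, choose a smooth $\chi$ with $\chi(s)=s$ for $s\le w$, with $0\le\chi'\le1$, and with $\chi\le w+\epsilon$.

Then $\nabla(\chi\circ U_j)\to\chi'(W)q$ in the Hilbert space. Apply (9) and (10) to $\chi\circ U_j$ and let $j\to\infty$. We obtain
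$$w^2\le F(x)\int\chi'(W)^2\,q\cdot v\,d\mu\le F(x)\int\chi'(W)\,q\cdot v\,d\mu=F(x)\,\chi(W(z))\le F(x)(w+\epsilon).$$
Letting $\epsilon\to0$ gives $w\le F(x)$.

**Step 3: one flow line.** By (10), Smirnov's theorem applies to $J=v\mu$. Parametrize its curves by arc length $s$. Since $i_\pi\le\|v\|\mu$ and $S$ is closed, almost every curve lies in $S$. Almost every curve also has $v(\gamma(s))\ne0$ and $\gamma'=v/\|v\|$ for almost every $s$. Moreover,
$$\iint\frac{ds}{\|v(\gamma(s))\|}\,d\pi\le\mu(S),\qquad\iint\|\nabla U_j-q\|(\gamma(s))\,ds\,d\pi\le\int\|\nabla U_j-q\|\,\|v\|\,d\mu\to0 .$$
Passing to a subsequence in the second estimate shows that, for almost every curve and every $s$,
$$W(\gamma(s))=\int_0^sq\cdot\gamma'\,ds'=\int_0^s\frac{\|v\|_G^2}{\|v\|}(\gamma(s'))\,ds' .\tag{11}$$
By the first estimate, we can pick a curve with all these properties and with $\int ds/\|v\|\le\mu(S)$.

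Define the time $t(s)=\int_0^sds'/\|v(\gamma(s'))\|$. Its derivative is positive almost everywhere, so its inverse is absolutely continuous. In this parametrization $\dot\gamma=v(\gamma)$, and the duration is at most $\mu(S)$. By (11) and Step 2,
$$\int_0^t\|\dot\gamma\|_G^2\,dt'=W(\gamma(t))\le F(\gamma(t)).$$
This is (4). ∎

*Proof of Theorem 2(a).* Suppose that a stable family has $\limsup\eta\log\mathbb P_L(\tau_Z\le T/\eta)=0$. We show that $T^\star(Z)\le T$.

Let $K=\sup\|\nabla L\|$ and $U_0(x)=(K+1)\sqrt{1+\|x-\theta_0\|^2}$. For $k\le T/\eta$,
$$\Phi_k(U_0)\ge\|\theta_k-\theta_0\|-(K+1)-cT .$$
So the condition $\max_{k\le T/\eta}\Phi_k(U_0)<1$ confines the run to a fixed closed ball $\Omega$. Choose $U_1,U_2,\ldots\in C_c^\infty$ that are dense, in the $C^1(\Omega)$ norm, among the smooth functions.

Fix $j\ge1$. By Lemma 3, the event that $\Phi_k(U_i)\ge1/j$ for some $i\le j$ and $k\le T/\eta$ has exponentially small probability. For some $\eta_j<1/j$, it is therefore less likely than $\{\tau_Z\le T/\eta_j\}$. Hence there is a realization $\theta^j_0,\ldots,\theta^j_{N_j}$, with $N_j=\lfloor T/\eta_j\rfloor$, that meets $Z$ and satisfies
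$$\Phi_k(U_i)<1/j\qquad\text{for all }0\le i\le j,\ k\le N_j.\tag{12}$$

Let $S_j\subset\Omega$ be its set of points, and let $\mu_j=\eta_j\sum_{k<N_j}\delta_{\theta_k^j}$. Along a subsequence, $S_j\to S$ in Hausdorff distance and $\mu_j\to\mu$ weakly. The measure $\mu$ is carried by $S$ and has mass at most $T$. The set $S$ contains $\theta_0$ and, since $Z$ is closed, a point $z\in Z$.

Every $x\in S$ is a limit of visited points. Bounding $Q_k$ by $Q_{N_j}$ in (12), passing to the limit, and using density gives
$$U(x)-U(\theta_0)-\tfrac14\mathcal E(U)\le F(x)\qquad\text{for all }x\in S\text{ and all smooth }U .$$
Taking $U=0$ gives $F\ge0$ on $S$. Replacing $U$ by $\lambda U$ and maximizing over $\lambda\in\mathbb R$ gives (9). Lemma 4 now yields $T^\star(Z)\le T$. ∎

### A.5. Proof of Theorem 2(b)

Choose an admissible $\gamma$ that reaches $Z$ at a time $T_0<T$, and keep it constant afterwards. Put $d_k=\gamma(\eta(k+1))-\gamma(\eta k)$. By (4), $\dot\gamma\in L^2$. The Cauchy–Schwarz inequality gives
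$$\sum_k\|d_k\|^2=O(\eta),\qquad\epsilon_\eta:=\max_k\|d_k\|^2/\eta\to0.\tag{13}$$

**The optimizer.** Start a meter at $R_0=0$, and let $s_\eta\to0$ be a deterministic tolerance chosen below. While $R_k\ge-s_\eta$ and $k<\lceil T_0/\eta\rceil$, set
$$\theta_{k+1}=\theta_k+d_k,\qquad R_{k+1}=R_k-g_k\cdot d_k-\|d_k\|^2_{G(\theta_k)}/\eta .$$
Once either condition fails, freeze the meter and run the reference method forever.

**Step 1: it arrives on $L$.** Along the planned path, $R_k$ is a deterministic term plus the martingale $-\sum_{j<k}\xi_j\cdot d_j$. By Taylor's formula, (13), the Cauchy–Schwarz inequality and the uniform continuity of $G\circ\gamma$, the deterministic term is at least
$$F(\gamma(\eta k))-\int_0^{\eta k}\|\dot\gamma\|_G^2\,dt-\kappa_\eta\ \ge\ -\kappa_\eta ,$$
where $0\le\kappa_\eta\to0$ does not depend on $k$.

The martingale has total variance $O(\eta)$. Take $s_\eta=\kappa_\eta+\eta^{1/4}$. By Doob's inequality, the plan is completed with probability tending to one. It ends in $Z$ at step $\lceil T_0/\eta\rceil$, which is at most $T/\eta$ for small $\eta$.

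**Step 2: it is stable.** Run the same optimizer on any landscape $\tilde L$, and put $Y_k=\tilde L(\theta_k)+R_k$. During the plan, Taylor's formula gives (7) with $u_k=-d_k/\eta$. Afterwards, (7) holds as in Proposition 1. The phase at step $k$ is $\mathcal F_k$-measurable, so Lemma 2 applies.

The meter can fall below $-s_\eta$ by at most one increment. By (13),
$$\inf_kR_k\ge-o(1)-\max_k|\xi_k\cdot d_k| ,$$
where the maximum runs over the planned steps that are taken. For fixed $\kappa>0$, this maximum exceeds $\kappa$ with probability at most $2\lceil T_0/\eta\rceil\exp(-c\kappa^2/(\eta\epsilon_\eta))$. This is smaller than $e^{-c'/\eta}$ for every $c'$, once $\eta$ is small.

Outside that event, and for small $\eta$, a rise of $\Delta$ in $\tilde L$ forces a rise of at least $\Delta-2\kappa$ in $Y$. Lemma 2 and $\kappa\to0$ give (2). ∎

### A.6. Proof of Proposition 2

The assumptions give $F(x)\ge cx$ on $[0,\ell]$ for some $c>0$. Hence the right derivative $f=\hat F'$ is nondecreasing, bounded, and bounded away from zero. Also $\hat F=F$ at both endpoints.

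The path $\dot\gamma=f(\gamma)$ has accumulated friction $\hat F(\gamma)\le F(\gamma)$. So it is admissible, and its duration is $I=\int_0^\ell dx/f$.

Conversely, let an admissible $\gamma$ first reach $\ell$ at time $T$, and put $y(t)=\max_{s\le t}\gamma(s)$. Then $0\le\dot y\le|\dot\gamma|$ almost everywhere. Applying (4) at the first passage time of $x$ gives $\int_{\{y<x\}}\dot y^2dt\le F(x)$ for $0<x\le\ell$.

Let $w=f^{-2}$ and let $\zeta=-dw$ on $(0,\ell)$. The nonnegative measure $\zeta$ is carried by $\{F=\hat F\}$, because $\hat F$ is locally affine elsewhere. Since $w(x)=w(\ell-)+\zeta((x,\ell))$, Fubini's theorem gives
$$\int_0^Tw(y)\dot y^2dt\le w(\ell-)F(\ell)+\int F\,d\zeta=w(\ell-)\hat F(\ell)+\int\hat F\,d\zeta=\int_0^\ell wf\,dx=I .$$
Integrating $1\ge2\dot y/f(y)-w(y)\dot y^2$ over $[0,T]$ yields $T\ge2I-I=I$. ∎

### A.7. Proof of Theorem 3

**Part (a).** Define the kinetic energy $K(u)=\int_0^us/a(s)\,ds\ge0$. Its derivative $u/a(u)$ is Lipschitz. Coordinate-wise, $m_{k+1}-m_k=\eta\,a(m_k)(g_k-m_k)$, and $a$ is bounded. Therefore
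$$\sum_i\big(K(m_{k+1,i})-K(m_{k,i})\big)\le\eta\,m_k\cdot(g_k-m_k)+c\eta^2\|g_k-m_k\|^2 .$$
Taylor's formula also gives
$$L(\theta_{k+1})-L(\theta_k)\le-\eta\,m_k\cdot\nabla L(\theta_k)+c\eta^2\|m_k\|^2 .$$
Adding these proves (7) for $Y_k=L(\theta_k)+\sum_iK(m_{k,i})$ and $u_k=m_k$. Since $Y_k\ge L(\theta_k)$ and $Y_0=L(\theta_0)$, Lemma 2 gives stability.

**Part (b).** The pair $(\theta_k,-m_k)$ follows the Euler scheme of the globally Lipschitz system
$$\dot x=u,\qquad\dot u=a(u)\,(p(x)-u),\qquad x(0)=u(0)=0,$$
perturbed by martingale increments of variance $O(\eta^2)$. By Doob's and Gronwall's inequalities, it converges to this solution in probability, uniformly on bounded time intervals. It suffices to show that $x$ crosses $\ell$ with positive speed, strictly before time $(2\ell/p_0)(4+\log(p_0/m_-))$.

While $x\le\ell$, the bounds on $p$ give $0<u\le m_+$ for $t>0$. We may therefore regard $E=K(u)$ as a function of $x$, and then $dE/dx=p-u$. On $[0,m_+]$,
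$$\ell(u-m_-/2)\le K(u)\le\min\{\ell u,\ \ell u^2/(2m_-)\}.\tag{14}$$
The left inequality gives $dE/dx\ge p-m_-/2-E/\ell$. Since $m_-\le p_0/4$, integration yields
$$E(x)\ge\tfrac78e^{-1/2}p_0x\ge\tfrac12p_0x\quad\text{on }[0,\ell/2],$$
$$E(x)\ge\big(\tfrac14e^{-1/2}-\tfrac1{16}\big)p_0\ell\ge\tfrac1{12}p_0\ell\quad\text{on }[\ell/2,\ell].$$

The right inequality in (14) converts these into speed bounds. On the first half, $u\ge\sqrt{m_-p_0x/\ell}$ and $u\ge p_0x/(2\ell)$. On the second half, $u\ge p_0/12$. Splitting the first half at $x=m_-\ell/p_0$, we obtain
$$\int_0^\ell\frac{dx}u\le\frac{2\ell}{p_0}+\frac{2\ell}{p_0}\log\frac{p_0}{2m_-}+\frac{6\ell}{p_0}<\frac{2\ell}{p_0}\Big(4+\log\frac{p_0}{m_-}\Big).\qquad∎$$
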